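# Losing on purpose to raise an Elo rating in round-robin tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a player raise her own Elo rating only by losing games on purpose, when all her opponents are honest? The question is studied for $N\ge3$ players of constant strength who repeat round-robin tournaments, with no rating floor. The answer is no for the linear Elo with a small $K$-factor. It is yes for every $K$ and every continuous score function which increases from 0 to 1 without reaching these values: in some fixed leagues, the player can obtain an arbitrarily high rating at a prescribed distant date. This is impossible when all expected scores exceed $1/N$, and this threshold is sharp for $N\ge4$.

For the logistic Elo, the best expected rating after $T$ tournaments is $(\kappa+o(1))\ln T$. The constant $\kappa\ge0$ is the value of a control problem, and its supremum over leagues is $1/N-2^{1-N}$. If moreover the games are independent and without draws, deliberate losses raise the order of growth of the peak rating in every league. In some large leagues with very unequal strengths, they almost double the long-run average lead of a strongest player.

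**Keywords:** Pairwise comparisons, Elo, incentives, controlled Markov chain, differential inclusion.

*Mathematics Subject Classification.* 60J20, 93E20, 91A80.

## Contents

1. Introduction
2. Gains from deliberate losses
3. Linear recurrence
   - 3.1 The linear Elo is monotone
   - 3.2 Is another Elo monotone?
4. Nonlinear recurrence
   - 4.1 Bounded ratings
   - 4.2 The limit system
   - 4.3 The fall and the climb
5. The logistic Elo
   - 5.1 Barriers
   - 5.2 The rating at a given date
   - 5.3 The peak rating
   - 5.4 The average rating
   - 5.5 On the size of the gain

## 1 Introduction

An Elo rating [7] is a measurement, but it is also a reward, since titles and invitations depend on it. A rating system should therefore never give a player a reason to lose. Junca [10] studied round-robin tournaments with a contractive update, in particular a linear one. He identified the main defect of these updates: the winner of a game can lose points. The usual Elo avoids this defect. The present paper shows that it has a delayed form of the same defect, which can be of unbounded size and from which the linear Elo is free.

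**The Elo model** In each tournament, $N\ge3$ players all meet once. The score of $i$ against $j$ in tournament $n$ is $S^n_{ij}=1-S^n_{ji}\in[0,1]$. For a factor $K>0$, the ratings are given by $R^0=0$ and

$$R_i^{n+1}=R_i^n+K\sum_{j\ne i}\big(S_{ij}^{n+1}-b(R_i^n-R_j^n)\big).\tag{1.1}$$

The symmetry $b(x)+b(-x)=1$ is always assumed. Thus $R^n$ is orthogonal to $\mathbf 1=(1,\dots,1)$, and a rating is a lead over the mean of the league. Except in Section 3, it is also assumed that

$$b\text{ is continuous and nondecreasing},\qquad 0<b<1,\qquad b(+\infty)=1.\tag{1.2}$$

Every win then earns points and every loss costs points. Elo's normal distribution function satisfies (1.2), and so does the logistic function

$$b(x)=\frac1{1+e^{-x}}.\tag{1.3}$$

In (1.3), one unit is $400/\ln10\approx174$ Elo points.

**Losing on purpose** The natural scores $\hat S^n$, those of honest play, are independent matrices with the same law. The matrix of their means $p_{ij}=\mathbb E\hat S^n_{ij}$ is called the *league*. It is assumed that

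$$p_*=\min_{i\ne j}p_{ij}>0 .$$

The *Elo assumption* means that $p_{ij}=b(\rho_i-\rho_j)$ for some strengths $\rho_i$ with zero sum. The *Bernoulli model* means that the natural scores are 0 or 1 and that different games are independent. These two assumptions are made only where stated.

The players of $H=\{2,\dots,N\}$ are honest. Before each tournament, player 1 chooses a set of games to lose. Her score is 0 in these games, and all other games have their natural score. Her choice for tournament $n+1$ may depend on the past $\mathcal F_n$, which is independent of the future natural scores. Such a rule is a *strategy*. She has no accomplice, she does not choose her opponents, and she cannot improve any result.

**Honest and rigged games** The honest Markov chain, with one random game at each step, is studied in [1, 5, 12]. In particular, Cortez and Tossounian [5] prove that its ratings have bounded exponential moments. A logarithmic growth along very unlikely sequences of results is reported in [10, 11]. Shah [13] estimates the highest rating which can be reached when all games and pairings are rigged.

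Ebtekar and Liu [6] show that deliberate losses can pay in systems with a volatility parameter, such as Glicko-2. Bodwin and Zhang [3] discuss that attack and then study the choice of opponents, which leads them to a truncated linear curve. The system (1.1) has neither a volatility parameter nor a choice of opponents. No earlier work seems to show that a single player can exploit it.

The following results are obtained:

- a sharp threshold $p_*=1/N$, for $N\ge4$, below which some leagues allow an unbounded rating;
- the exact growth rate of this rating for the logistic Elo;
- for the logistic Bernoulli model, a gain on the peak rating in every league, and on the long-run average in some leagues;
- a rigidity theorem: for a smooth increasing $b$ and a small $K$, if a better score in $[0,1]$ never lowers a later rating, then $b$ is linear wherever it is a probability.

The main theorems are stated in Section 2. Section 3 treats the linear case and its rigidity. Section 4 proves the threshold. Section 5 gives the quantitative results for the logistic Elo and discusses their limits.

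## 2 Gains from deliberate losses

The best expected rating at date $T$ is

$$V_T=\sup_{\text{strategies}}\mathbb E R_1^T .$$

A simple test league has $N-1$ equal players and one weaker player:

$$p_{ij}=\tfrac12\quad(i,j<N),\qquad p_{Nj}=\varepsilon\quad(j<N).\tag{2.1}$$

For $0<\varepsilon<1/2$, it satisfies the Elo assumption and $p_*=\varepsilon$.

**Theorem 2.1 (Sharp threshold)** *Let $b$ satisfy (1.2) and let $K>0$.*

1. *If player 1 is honest, then $\sup_n\mathbb E|R^n|<\infty$.*
2. *If $p_*>1/N$, then $\mathbb E(R_1^n)^+$ is bounded uniformly in $n$ and in the strategy.*
3. *Consider the league (2.1), with $\varepsilon<1/N$ if $N\ge4$, or $\varepsilon<1/6$ if $N=3$. Then $V_T\to+\infty$. There are strategies, one for each $T$, such that $R_1^T\to+\infty$ in probability.*

For the logistic Elo under the Elo assumption, $p_*>1/N$ means that all strengths differ by less than $400\log_{10}(N-1)$ points. This is about 191 points for four players and 382 points for ten players.

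The strategy has two parts. During the *fall*, player 1 loses all her games, which lifts all her opponents together. During the *climb*, she takes her points back from the weak player first. He recovers them slowly, so he is still far below when she rejoins the others. Since the ratings have zero sum, she is then far above the mean.

On large scales, $b$ looks like a step function, and the climb is described by the limit system

$$\dot x_i=\sum_{j\ne i}\big(q_{ij}(t)-\sigma_{ij}(t)\big)\quad\text{for almost every }t.\tag{2.2}$$

The functions $q_{ij}=1-q_{ji}$ and $\sigma_{ij}=1-\sigma_{ji}$ are measurable with values in $[0,1]$, and

$$\sigma_{ij}=1\ \text{ when }x_i>x_j,\qquad q_{ij}=p_{ij}\ \ (i,j\in H),\qquad 0\le q_{1j}\le p_{1j}.$$

The matrix $q$ is the *control*. A Lipschitz solution $x$ with values in $\mathbf 1^\perp$ is a *trajectory*. Let $d=\mathbf 1/N-e_1$ be the state where player 1 is one unit below all the others. Set

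$$\kappa(p)=\sup\{x_1(t):\ t\ge0,\ x\text{ is a trajectory},\ x(0)=d\},\qquad \kappa_N=\frac1N-\frac1{2^{N-1}}>0.$$

**Theorem 2.2 (Exact rate)** *For the logistic Elo, every $K>0$ and every league,*

$$\lim_{T\to\infty}\frac{V_T}{\ln T}=\kappa(p),\qquad 0\le\kappa(p)\le\kappa_N .$$

*The supremum of $\kappa(p)$ over the leagues which satisfy the Elo assumption is $\kappa_N$.*

The rate does not depend on $K$. If the player only wants to reach a high rating once, there is no threshold.

**Theorem 2.3 (Peak rating)** *Consider the logistic Elo in the Bernoulli model, with any $K>0$ and any league. Let $P_T=\max_{n\le T}R_1^n$. There are $c,C>0$ such that, for large $T$, honest play gives $\mathbb EP_T\le C\sqrt{\ln T}$, whereas*

$$c\ln T\le\sup_{\text{strategies}}\mathbb EP_T\le\kappa_N\ln T+C\sqrt{\ln T}.$$

These gains follow a long period of low ratings, so one could hope that they disappear on average. They need not.

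**Theorem 2.4 (Long-run average)** *Consider the logistic Elo in the Bernoulli model, under the Elo assumption. Let $\rho_{\max}=\max_i\rho_i$, and let $\Lambda\ge2$ bound all differences of strengths. The following hold with $C$ depending only on $N$ and $K$.*

1. *Honest play gives $\mathbb ER_1^n\le\rho_{\max}+C\sqrt\Lambda$ for all $n$.*
2. *Every strategy satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{n<T}\mathbb ER_1^n\le2\rho_{\max}+\frac{2\Lambda}N+C\sqrt\Lambda .$$
3. *Let $2\le m<N$. Assume that players $1,\dots,m$ have strength $\rho_{\max}=(1-m/N)\Lambda$, and that the others have strength $\rho_{\max}-\Lambda$. Then a periodic strategy gives*
$$\liminf_{T\to\infty}\frac1T\sum_{n<T}\mathbb ER_1^n\ge\Big(2-\frac1m\Big)\rho_{\max}-C\ln\Lambda .$$

With three players and $m=2$, the average lead is thus multiplied by at least $3/2$ in the limit $\Lambda\to\infty$. For $m=N/2$, the best average lies between $(2-2/N)\rho_{\max}$ and $(2+4/N)\rho_{\max}$, up to $O(\sqrt\Lambda)$. So the factor 2 is sharp for large leagues.

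Below, $|\cdot|$ is the Euclidean norm and $r(W)=\sum_{i\in W}r_i$. The positive constants $c,C$ may change from line to line. They never depend on the date or on the strategy.

## 3 Linear recurrence

In this section, (1.2) is not assumed and the scores are arbitrary numbers in $[0,1]$. The system is *monotone* if, for all $i\ne j$ and $k\le n$, the rating $R_i^n$ is a nondecreasing function of $S^k_{ij}=1-S^k_{ji}$, whatever the other scores are. In a monotone system, a deliberate loss never raises a later rating of the loser.

### 3.1 The linear Elo is monotone

**Proposition 3.1** *If $b(x)=1/2+Lx$ and $0<KLN\le1$, then the system is monotone.*

**Proof:** As in [10, (3.29)], the zero sum of the ratings gives

$$R_i^{n+1}=(1-KLN)R_i^n+K\sum_{j\ne i}\big(S_{ij}^{n+1}-\tfrac12\big).$$

The coefficients are nonnegative. $\square$

### 3.2 Is another Elo monotone?

**Theorem 3.2 (Rigidity)** *Let $b$ be $C^1$, with $b'>0$ and $KN\sup b'<1$. Let $L=b'(0)$. If the system is monotone, then $b(x)=1/2+Lx$ for $|x|\le1/(2L)$.*

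Such a function exceeds 1 beyond $1/(2L)$. In this class, the loss of points for the winner is therefore a necessary price for monotonicity.

**Proof:** Let $I$ be the open interval where $0<b<1$. Fix $x\in I$ with $b'(x)\ne L$, and take $y$ small. Let $r$ be the projection of $(x,y,0,\dots,0)$ on $\mathbf 1^\perp$. Use the constant scores $S_{ij}=b(r_i-r_j)\in(0,1)$.

Then $R^{n+1}-r=(Id-K\mathcal L_n)(R^n-r)$, where $\mathcal L_n$ is a Laplacian on the complete graph whose weights are difference quotients of $b$. On $\mathbf 1^\perp$, its eigenvalues lie between $N$ times the smallest weight and $N$ times the largest weight. Hence $|R^n-r|$ is nonincreasing, the weights stay bounded below, and $R^n\to r$.

Let $\mathcal L$ be the Laplacian with weights $b'(r_i-r_j)$. Differentiate $R_i^{k+n}$ with respect to $S_{ij}^k$ and let $k\to\infty$. Monotonicity gives

$$e_i^\top(Id-K\mathcal L)^n(e_i-e_j)\ge0.\tag{3.1}$$

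The plane $E=\{u\perp\mathbf 1:u_3=\dots=u_N\}$ is invariant under $\mathcal L$. It contains $e_i-\mathbf 1/N$ for $i=1,2$. Put $\alpha=b'(x-y)$, $\beta=b'(x)$ and $\gamma=b'(y)$. For $y=0$, the eigenvalues and eigenvectors on $E$, in the coordinates $(u_1,u_2,u_3)$, are

$$N\beta,\ \ (N-1,-1,-1)\qquad\text{and}\qquad\beta+(N-1)L,\ \ (0,N-2,-1).$$

The two eigenvalues are distinct, and remain so for small $y$. Let $\mu$ be the smaller one, with eigenvector $\varphi$. Dividing (3.1) by $(1-K\mu)^n$ and letting $n\to\infty$ gives

$$\varphi_i(\varphi_i-\varphi_j)\ge0\qquad(i=1,2).\tag{3.2}$$

The equation $\mathcal L\varphi=\mu\varphi$ yields

$$(\beta+(N-1)\gamma-\mu)(\varphi_2-\varphi_3)=(\alpha-\beta)(\varphi_1-\varphi_2),\qquad (N\beta-\mu)\varphi_1=(\alpha-\beta)(\varphi_2-\varphi_1).$$

Suppose that $\alpha>\beta$. If $\beta<L$, then $\varphi$ is close to $(N-1,-1,-1)$, and the first equation gives $\varphi_3<\varphi_2<0$. If $\beta>L$, then $\varphi$ is close to $(0,N-2,-1)$, and the second gives $0<\varphi_1<\varphi_2$. Both contradict (3.2).

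So $b'(x-y)\le b'(x)$ for all small $y$. Every value of $b'$ on $I$ other than $L$ is thus a local maximum value. A real function has at most countably many such values. Since $b'(I)$ is an interval, it equals $\{L\}$. $\square$

## 4 Nonlinear recurrence

From now on $b$ satisfies (1.2), and $K>0$ is arbitrary.

### 4.1 Bounded ratings

A form of Hajek's drift lemma [8] is first recalled. It can be used on any time interval where its hypotheses hold.

**Lemma 4.1** *Let $Z_n\ge0$ be adapted, and let $a,C_0>0$. Assume that $|Z_{n+1}-Z_n|\le C_0$ and*

$$\mathbb E(Z_{n+1}^2-Z_n^2\mid\mathcal F_n)\le C_0-aZ_n .$$

*For all small $\lambda>0$, there are $\gamma<1$ and $C$, depending only on $a,C_0,\lambda$, such that*

$$\mathbb E(e^{\lambda Z_{n+k}}\mid\mathcal F_n)\le\gamma^ke^{\lambda Z_n}+C.\tag{4.1}$$

**Proof:** If $Z_n\ge2C_0/a$, then $Z_{n+1}-Z_n\le(Z_{n+1}^2-Z_n^2)/(2Z_n)$ has conditional mean at most $-a/4$. Use $e^u\le1+u+u^2$ for $|u|\le1$. For small $\lambda$, the conditional mean of $e^{\lambda(Z_{n+1}-Z_n)}$ is then at most $\gamma=1-\lambda a/8$. If $Z_n<2C_0/a$, then $Z_{n+1}$ is bounded. Iteration gives (4.1). $\square$

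For a set $U$ of players, put $y_i=r_i-r(U)/|U|$ for $i\in U$. The *dispersion* of $U$ is $D_U(r)=|y|$. Keeping only the pairs with $y_i>0\ge y_j$ shows that

$$\sum_{i,j\in U}(r_i-r_j)^+\ge|U|\sum_{i\in U}y_i^-\ge\frac{|U|}2D_U(r).\tag{4.2}$$

**Lemma 4.2** *Let $r=R^n$ and $q_{ij}=\mathbb E(S_{ij}^{n+1}\mid\mathcal F_n)$. For every $\eta>0$,*

$$\mathbb E\big(D_U(R^{n+1})^2-D_U(r)^2\mid\mathcal F_n\big)\le C_\eta-2K\sum_{i,j\in U}(q_{ji}-\eta)(r_i-r_j)^+-2K\sum_{j\notin U}\sum_{i\in U}q_{ji}y_i,\tag{4.3}$$

*where $C_\eta$ does not depend on the league.*

**Proof:** The left side is at most $2K\sum_{i\in U}y_i\sum_{j\neq i}(q_{ij}-b(r_i-r_j))+K^2N^3$. A pair inside $U$ with $x=r_i-r_j\ge0$ contributes $x(b(-x)-q_{ji})$ to the double sum. By (1.2), $xb(-x)\le\eta x+C_\eta$. For $j\notin U$, one has $\sum_iy_ib(r_i-r_j)\ge0$, because $b$ is nondecreasing and $\sum_i y_i=0$. Finally, $\sum_iy_iq_{ij}=-\sum_iy_iq_{ji}$. $\square$

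The *depth* of player 1 is $X(r)=-Nr_1/(N-1)$. It is the mean rating of $H$ minus her own rating, and $|r-X(r)d|=D_H(r)$. The distance $Z(r)$ from $r\in\mathbf 1^\perp$ to the half-line $\mathbb R_+d$ is given by

$$Z(r)^2=D_H(r)^2+\frac N{N-1}(r_1^+)^2 .\tag{4.4}$$

One has $Z(r)\le|r|$, with equality if $r_1\ge0$.

**Proposition 4.3** *The estimate (4.1) holds for:*

1. *$Z_n=|R^n|$, when player 1 is honest;*
2. *$Z_n=D_H(R^n)$, when she loses all her games;*
3. *$Z_n=Z(R^n)$, under every strategy, if $p_*>1/N$.*

**Proof:** The increments are bounded. The first two cases follow from (4.2) and (4.3), with $U=\{1,\dots,N\}$ and $U=H$ respectively.

In the third case, suppose first that $r_1\le0$. Then $Z(r)=D_H(r)$ and $Z(R^{n+1})^2\le D_H(R^{n+1})^2+C$. Apply (4.3) to $U=H$, with $0\le q_{1i}\le1-p_*$. By (4.2), the drift of $Z^2$ is at most

$$C_\eta-2K\big[(N-1)(p_*-\eta)-(1-p_*)\big]\sum_{i\in H}y_i^- .$$

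The bracket equals $Np_*-1-(N-1)\eta$, which is positive for small $\eta$.

Suppose now that $r_1>0$. A lowest rated player $j$ is honest, so $q_{ji}\ge p_*$ for every $i$. Apply (4.3) to all the players. The drift of $Z^2$ is at most $C_\eta-2K(p_*-N^2\eta)(\max_i r_i-\min_i r_i)$, and this is at most $C-c|r|$ for small $\eta$. $\square$

This proves the first two parts of Theorem 2.1.

### 4.2 The limit system

The passage to a differential inclusion is standard in stochastic approximation [2], and the stability below is that of monotone operators [4]. Similar systems without control arise for order-based diffusions [9]. The facts needed here are proved directly.

**Lemma 4.4 (Compactness)** *Consider a sequence of solutions of (1.1), with arbitrary initial data in $\mathbf 1^\perp$, and a sequence of scales $\ell\to\infty$. Put $x^\ell(t)=R^{\lfloor\ell t/K\rfloor}/\ell$ on $[0,t_1]$. Assume that $x^\ell(0)$ is bounded and that, uniformly in $t$,*

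$$\frac K\ell\sum_{1\le n\le\ell t/K}S^n\longrightarrow\int_0^tq\,.$$

*Then a subsequence of $x^\ell$ converges uniformly to a solution of (2.2) with control $q$.*

**Proof:** The functions $\frac K\ell\sum_{n<\lfloor\ell t/K\rfloor}b(R_i^n-R_j^n)$ are within $K/\ell$ of nondecreasing 1-Lipschitz functions. Along a subsequence, they converge uniformly to functions $\int_0^t\sigma_{ij}$ with $\sigma_{ij}=1-\sigma_{ji}\in[0,1]$, and $x^\ell(0)$ converges. Summing (1.1) gives a uniform limit $x$ which satisfies (2.2). On compact subsets of the open set $\{t:x_i>x_j\}$, the differences $R_i-R_j$ tend uniformly to $+\infty$. Hence $\sigma_{ij}=1$ there. $\square$

Taking for $S^n$ the mean of $q$ on $[(n-1)K/\ell,nK/\ell]$ shows that a trajectory exists for every control and every initial point.

**Lemma 4.5** *If $x$ is a trajectory, so is $sx(\cdot/s)$ for every $s>0$, and*

$$\frac12\frac{d}{dt}|x|^2=-\sum_{i,j}q_{ji}(x_i-x_j)^+\le-cZ(x).\tag{4.5}$$

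*Two trajectories, possibly for different matrices $p$ with entries in $[0,1]$, satisfy*

$$|x(t)-\tilde x(t)|\le|x(0)-\tilde x(0)|+N^2\int_0^t\max_{i,j}|q_{ij}-\tilde q_{ij}|.\tag{4.6}$$

**Proof:** The scaling is immediate. Grouping the terms by pairs gives the equality in (4.5). The sum there is at least $p_*(\max_ix_i-\min_{j\in H}x_j)$, which is at least $cZ(x)$ by (4.4).

Let $z=x-\tilde x$. If $\sigma_{ij}>\tilde\sigma_{ij}$, then $x_i\ge x_j$ and $\tilde x_i\le\tilde x_j$. So $(z_i-z_j)(\sigma_{ij}-\tilde\sigma_{ij})\ge0$ for every pair. Therefore $z\cdot\dot z\le N^2|z|\max|q_{ij}-\tilde q_{ij}|$, which gives (4.6). $\square$

In particular, the control and the initial point determine the trajectory. For the honest control, the sum in (4.5) is at least $c|x|$, so $x$ reaches 0. Hence $0\le\kappa(p)\le|d|$.

To *follow $q$ at scale $\ell$* means to play honestly against $j$ in exactly

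$$\Big\lfloor\frac\ell K\int_0^{Kn/\ell}\frac{q_{1j}(t)}{p_{1j}}\,dt\Big\rfloor$$

of the first $n$ tournaments, for every $n$, and to lose the other games against $j$. This is possible because the displayed integer increases by 0 or 1 at each step. Under any strategy, Doob's inequality gives

$$\mathbb P\Big(\max_{n\le\ell t_1/K}\Big|\sum_{k=1}^n\big(S^k-\mathbb E(S^k\mid\mathcal F_{k-1})\big)\Big|>\ell^{3/4}\Big)\le C\ell^{-1/2}.\tag{4.7}$$

**Lemma 4.6** *Let $x$ be a trajectory on $[0,t_1]$ with control $q$ and $x(0)=d$. For every $\eta>0$ there are $\delta,\ell_0>0$ with the following property. If $\ell\ge\ell_0$, if the ratings start within $\delta\ell$ of $\ell d$, and if player 1 follows $q$ at scale $\ell$, then*

$$\mathbb E\sup_{t\le t_1}|x^\ell(t)-x(t)|\le\eta .$$

**Proof:** Let $\ell\to\infty$ and $x^\ell(0)\to d$. For any sequence of outcomes outside the event in (4.7), Lemma 4.4 and uniqueness give $x^\ell\to x$ uniformly. On that event the error is bounded, and its probability tends to 0. $\square$

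### 4.3 The fall and the climb

Consider the process in which player 1 loses all her games. Write $X_n=X(R^n)$ and $D_n=D_H(R^n)$ for this process. Since $|R_j^n-R_1^n-X_n|\le D_n$ for $j\in H$,

$$KN\,b(-X_n-D_n)\le X_{n+1}-X_n\le KN\,b(-X_n+D_n)\le KN.\tag{4.8}$$

By Proposition 4.3, $\mathbb Ee^{\lambda D_n}\le C$. Fatou's lemma gives $\liminf D_n<\infty$ almost surely. Since $b>0$, it follows from (4.8) that $X_n$ increases to $+\infty$ almost surely.

**Proposition 4.7** *Let $x$ be a trajectory with $x(0)=d$ and $a=x_1(t_1)>0$. There are strategies, one for each $T$, such that $R_1^T\to+\infty$ in probability and, for $0<\eta<a$,*

$$\mathbb ER_1^T\ge(a-\eta)\,\mathbb EX_{\lfloor T/(1+Nt_1)\rfloor}-C_\eta .$$

*In particular, $\kappa(p)>0$ implies $V_T\to+\infty$.*

**Proof:** Player 1 loses all her games up to the stopping time

$$\tau=\min\{n:\ n+t_1X_n/K\ge T\}.$$

She then follows the control of $x$ at scale $\ell=X_\tau$. By (4.8),

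$$\frac T{1+Nt_1}\le\tau\le T,\qquad 0\le\frac{t_1\ell}K-(T-\tau)\le1+Nt_1 .$$

So the date $T$ corresponds to a time $t_1-O(1/\ell)$ on the trajectory.

Take $\delta,\ell_0$ from Lemma 4.6, and put $\delta'=\delta K/(2t_1)$. For the process which falls forever, define

$$\Xi=\max_{n\le T}\big(D_n-\delta'(T-n)\big)\ge0 .$$

Then $\mathbb Ee^{\lambda\Xi}\le C\sum_{k\ge0}e^{-\lambda\delta'k}$, uniformly in $T$. Moreover $|R^\tau-\ell d|=D_\tau\le\Xi+\delta\ell/2$.

On the $\mathcal F_\tau$-measurable event $\{\ell\ge\ell_0,\ D_\tau\le\delta\ell\}$, Lemma 4.6 gives

$$\mathbb E\big(|R_1^T-a\ell|\ \big|\ \mathcal F_\tau\big)\le\eta\ell+C.$$

Outside this event, $\ell\le\ell_0+2\Xi/\delta$ and $|R_1^T|\le C\ell$. Hence $\mathbb E|R_1^T-a\ell|\le\eta\,\mathbb E\ell+C_\eta$. Since $X_n$ is nondecreasing, the stated inequality follows.

Finally, $\ell\to\infty$ almost surely and $\Xi$ is tight, so the above event has probability tending to 1. The strategy does not depend on $\eta$. Thus $R_1^T/\ell\to a$ in probability. $\square$

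**Proof of Theorem 2.1, part 3:** It suffices to find a trajectory from $d$ on which $x_1$ becomes positive. The players $2,\dots,N-1$ keep the same rating $x_2$, with $\sigma_{ij}=1/2$ between them.

In a first stage, player 1 is honest against player $N$ and loses her other games. In the order $x_1<x_N<x_2$, the velocities are

$$\dot x_1=1-\varepsilon,\qquad\dot x_N=(N-1)\varepsilon-1,\qquad\dot x_2=-\varepsilon .$$

This order is consistent, since $\dot x_2-\dot x_N=1-N\varepsilon>0$. Player 1 meets player $N$ at time $1/(2-N\varepsilon)$. They are then at distance $\Delta=(1-N\varepsilon)/(2-N\varepsilon)$ below the others.

In a second stage, she is honest against everyone. In the order $x_N<x_1<x_2$,

$$\dot x_1=\frac{N-2}2-\varepsilon,\qquad\dot x_N=(N-1)\varepsilon,\qquad\dot x_2=-\frac12-\varepsilon .$$

The assumption on $\varepsilon$ gives $\dot x_1-\dot x_N=(N-2-2N\varepsilon)/2>0$, so this order is also consistent. She meets the other players after a further time $2\Delta/(N-1)$. At that moment $x_1=(x_1-x_N)/N$, because the sum is zero. Therefore

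$$\kappa(p)\ge\frac{(1-N\varepsilon)(N-2-2N\varepsilon)}{N(N-1)(2-N\varepsilon)}>0.\qquad\square$$

## 5 The logistic Elo

Now $b$ is given by (1.3). Then $\frac12\min(1,e^{-x})\le b(-x)\le e^{-x}$ and $xb(-x)\le1$. The computation of Lemma 4.2, for all the players and without expectation, gives $|R^{n+1}|^2\le|R^n|^2+C$. So, for any results,

$$|R^n|\le C\sqrt n,\qquad C=C(N,K).\tag{5.1}$$

### 5.1 Barriers

A group of players who are far above all the others gains very little from a win, and loses almost $K$ after a defeat. This is used to bound the total rating of every group.

A set $W$ of players is *proper* if it is neither empty nor full. A *barrier* with *gaps* $g(W)\ge0$ is a set function $F$, equal to zero on the empty and full sets, such that

$$2F(W)-F(W\setminus\{i\})-F(W\cup\{j\})\ge g(W)\qquad(i\in W,\ j\notin W).\tag{5.2}$$

It is concave along every maximal chain of sets, so $F\ge0$. For example, $\pi(W)=|W|(N-|W|)/2$ is a barrier with all gaps equal to 1.

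Given a strategy, a proper set $W$ is *leaking* if, for all $n$,

$$\mathbb E\Big(\sum_{i\in W,\,j\notin W}S_{ji}^{n+1}\ \Big|\ \mathcal F_n\Big)\ge\frac12e^{-g(W)}.$$

For $h>0$, define

$$Y_W(r)=r(W)-F(W)-4h\pi(W),\qquad Y(r)=\max_WY_W(r),\qquad\Phi(r)=\sum_We^{hY_W(r)},$$

where $W$ ranges over all subsets. Then $Y\ge0$ and $\Phi(0)\le2^N$.

**Lemma 5.1** *Let $G\ge\max(1,\max_W g(W))$. Assume that every proper set is leaking or has $g(W)=G$. There are $C_0\ge1$ and $\nu>0$, depending only on $N$ and $K$, such that, for all $h\ge C_0\sqrt G$,*

$$\mathbb E(\Phi(R^{n+1})\mid\mathcal F_n)\le\big(1+e^{-G-h}-\nu e^{-G}\mathbb 1_{A_n}\big)\Phi(R^n).\tag{5.3}$$

*Here $A_n$ is the event that $Y(R^n)$ is attained at a leaking set. Moreover, with $C=C(N,K)$:*

1. *if $G\ge\ln T$, then $\mathbb E\max_{n\le T}Y(R^n)\le C$;*
2. *if all proper sets are leaking, then $\mathbb Ee^{Y(R^n)}\le C$ for all $n$.*

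**Proof:** Put $\nu=2^{-N}/(8N^2)$. Choose $C_0$ so that $h\ge C_0\sqrt G$ implies

$$1\le hKN^2\le\tfrac14e^h,\qquad e^{-h}\le\tfrac\nu2,\qquad 2^Ne^{-h^2+hKN^2}\le\tfrac12e^{-G-h}.$$

Let $r=R^n$. Call $W$ *active* if $Y_W(r)\ge Y(r)-h$. For an active proper set, and for $i\in W$, $j\notin W$, (5.2) gives

$$r_i-r_j\ge(Y_W-Y_{W\setminus\{i\}})+(Y_W-Y_{W\cup\{j\}})+g(W)+4h\ge g(W)+2h.\tag{5.4}$$

Write $g=g(W)$ and $\xi=\sum_{i\in W,j\notin W}S^{n+1}_{ji}\in[0,N^2]$. The increment of $Y_W$ is

$$\Delta Y_W=K\sum_{i\in W,\,j\notin W}b(r_j-r_i)-K\xi\le KN^2e^{-g-2h}-K\xi .$$

Hence

$$e^{h\Delta Y_W}\le\Big(1+\frac12e^{-g-h}\Big)\Big(1-\frac\xi{2N^2}\Big).$$

If $W$ is leaking, the conditional mean of this factor is at most $1-e^{-G}/(8N^2)$. Otherwise $g=G$, and the factor is at most $1+\frac12e^{-G-h}$.

The terms of the empty and full sets do not change. After the update, the inactive sets contribute in total at most

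$$2^Ne^{hY(r)-h^2+hKN^2}\le\tfrac12e^{-G-h}\Phi(r).$$

A maximizing set is active, and its term is at least $2^{-N}\Phi(r)$. Summing over $W$ proves (5.3).

If $G\ge\ln T$, then $(1+1/T)^{-n}\Phi(R^n)$ is a supermartingale. The maximal inequality gives $\mathbb P(\max_{n\le T}Y(R^n)\ge u)\le2^Ne^{1-hu}$, which proves the first consequence.

If all proper sets are leaking, then outside $A_n$ one has $Y=0$ and $\Phi\le2^N$. Thus

$$\mathbb E\Phi(R^{n+1})\le\big(1-\tfrac12\nu e^{-G}\big)\mathbb E\Phi(R^n)+2^N\nu e^{-G},$$

and $\mathbb E\Phi(R^n)\le2^{N+1}$ by induction. $\square$

The set $H$ need not be leaking, since player 1 can lose all her games. Barriers which distinguish her from the other players are therefore needed.

**Lemma 5.2** *For $0\le s\le N-1$ there is a barrier $F_s$ with gap 1 on the proper sets containing exactly $s$ honest players, and gap 0 on the others, such that*

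$$F_s(\{1\})=\frac{2(N-1-s)+1}N-2^{-s}.$$

*For $s=N-1$, it satisfies $F_{N-1}(\{1\})=\kappa_N$ and $F_{N-1}(H)=(N-1)/N$.*

**Proof:** Put $u=|W\cap H|-s$. Define

$$f_s(W)=s-|u|+\begin{cases}1-2^{-|u|}&\text{if }1\in W,\ u<0,\ \text{ or if }1\notin W,\ u>0,\\0&\text{otherwise.}\end{cases}$$

This function is 0 on the empty set and $2s-N+1$ on the full set. Let $F_s(W)=f_s(W)-|W|(2s-N+1)/N$. The linear correction does not affect (5.2), and the stated values follow.

For a nonempty set $W$ with $1\notin W$, the variations of $f_s$ are as follows.

| | $u<0$ | $u=0$ | $u>0$ |
|---|---|---|---|
| decrease on removing a player | $1$ | $1$ | $-1+2^{-u}$ |
| increase on adding an honest player | $1$ | $-1/2$ | $-1+2^{-u-1}$ |
| increase on adding player 1 | $1-2^{u}$ | $0$ | $-1+2^{-u}$ |

The left side of (5.2) is the first row minus one of the other two. It is nonnegative, and it is at least 1 when $u=0$. The case $1\in W$ follows by taking complements, since $f_s(W)-f_{N-1-s}(W^c)$ is constant. $\square$

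Fix a league and a large $T$. Put $g_*=\ln(1/p_*)$ and $G=\ln T$. Use the barrier $F=G\,F_{N-1}+g_*\pi$, with gap $G$ on $H$ and gap $g_*$ on the other proper sets. These other sets are leaking, because their complement contains an honest player. Lemma 5.1 with $h=C_0\sqrt G$ gives, for every strategy,

$$\mathbb E\max_{n\le T}\max_W\big(R^n(W)-F_{N-1}(W)\ln T\big)\le C\sqrt{\ln T}.\tag{5.5}$$

The maximum in (5.5) is nonnegative, since $W$ can be empty.

### 5.2 The rating at a given date

Suppose that a fall starts from a bounded state. By (4.8),

$$ce^{-D_n}\le e^{X_{n+1}}-e^{X_n}\le Ce^{D_n}.$$

Summation, and Jensen's inequality for the lower bound, give

$$\ln n-C-\frac1n\sum_{k<n}D_k\le X_n\le\ln n+C+\max_{k<n}D_k.\tag{5.6}$$

**Proof of Theorem 2.2:** *Lower bound.* By (5.6), $\mathbb EX_n\ge\ln n-C$. If $\kappa(p)>0$, Proposition 4.7 gives $\liminf V_T/\ln T\ge\kappa(p)$. If $\kappa(p)=0$, honest play gives the same inequality. Then (5.5) with $W=\{1\}$ shows that $\kappa(p)\le\kappa_N$.

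*Upper bound.* Put $\ell=\ln T$ and fix $A>0$. Let $\Omega_T$ be the event that both of the following are at most $\ell^{3/4}$:

- the maximum in (5.5);
- the maximum in (4.7), taken over the last $\lfloor A\ell/K\rfloor$ tournaments.

Its probability tends to 1, uniformly in the strategy.

Take any sequence of strategies and of outcomes in $\Omega_T$, with $T\to\infty$. The conditional mean scores satisfy the constraints on a control, which are closed and convex. So, along a subsequence, the rescaled sums of scores on the last window converge uniformly to the integral of a control $q$.

By Lemma 4.4, a further subsequence of the rescaled ratings converges to a trajectory $x$ on $[0,A]$. It satisfies $x(t)(W)\le F_{N-1}(W)$ for all $W$. Hence $|x(t)|\le C$, with $C$ independent of $A$. Taking $W=H$ gives $X(x(t))\le1$.

By (4.5), there is a time $t_0\le A$ with $Z(x(t_0))\le C/A$. The nearest point of the half-line is $sd$, where $s=X(x(t_0))^+\le1$. Start a trajectory from $sd$ at time $t_0$, with the same control. Its first coordinate is at most $s\kappa(p)$, by scaling if $s>0$, and by (4.5) if $s=0$. Then (4.6) gives $x_1(A)\le\kappa(p)+C/A$.

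Since the sequence was arbitrary, $R_1^T\le(\kappa(p)+C/A+o(1))\ell$ uniformly on $\Omega_T$. By (5.5), the complement of $\Omega_T$ contributes at most $\kappa_N\ell\,\mathbb P(\Omega_T^c)+C\sqrt\ell$ to $\mathbb ER_1^T$. Let $T\to\infty$, and then $A\to\infty$.

*Optimality of $\kappa_N$.* Consider the limiting matrix $p^\infty$, with $p^\infty_{ij}=1$ for $i<j$. Subtract $1/N$ from all coordinates, so that player 1 starts at $-1$ and the others at 0.

The climb has $N-1$ stages. In stage $s$, let $j=N+1-s$. Take $q^\infty_{1k}=1$ for $k\ge j$ and $q^\infty_{1k}=0$ for $1<k<j$. Take $\sigma_{ik}=1$ for $2\le i<k$, $\sigma_{1k}=1$ for $k>j$, and $\sigma_{1k}=0$ for $1<k\le j$.

Only players 1 and $j$ move, with velocities $1$ and $-1$. They start from $-2^{1-s}$ and 0, and the stage ends when they meet at $-2^{-s}$. The players $k>j$ stay below them, in the order of their indices, so $\sigma$ is consistent.

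After a total time $t_\infty<1$, player 1 is at $-2^{1-N}$. In the original coordinates, $x_1(t_\infty)=\kappa_N$. This successive averaging is the move of the water transport problem [14].

Finally, take strengths with $\rho_i-\rho_{i+1}\to\infty$, so that $p\to p^\infty$. Use the control $q_{1k}=p_{1k}q_{1k}^\infty$. By (4.6), $\liminf\kappa(p)\ge\kappa_N$. $\square$

### 5.3 The peak rating

**Proof of Theorem 2.3:** The upper bound for all strategies follows from (5.5). Under honest play, all proper sets are leaking for the barrier $g_*\pi$. Lemma 5.1 with $G=\ln T$ then gives $\mathbb EP_T\le C\sqrt{\ln T}$.

For the lower bound, player 1 attempts the climb $q^\infty$ many times, until the natural results happen to agree with $p^\infty$ throughout one attempt. Fix $\alpha\in(0,1/2)$, to be chosen below. Divide the time into cycles of length $3\lceil T^{2/3}\rceil$. Each cycle has three phases, and she is honest for the rest of it. The probabilities below are conditional on the past, and $T$ is large.

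First, she is honest for $\lceil T^{2/3}\rceil$ tournaments. By (5.1) and (4.1), $\mathbb Ee^{\lambda|R|}\le C$ at the end of this phase. So $|R|\le C_1$ with probability at least $1/2$.

Second, she loses all her games for $k=\lceil T^\alpha\rceil$ tournaments. If this fall starts with $|R|\le C_1$, then $\mathbb Ee^{\lambda D_n}\le C$ throughout. In particular, $\mathbb P(\max_{n\le k}D_n>2\lambda^{-1}\ln k)\le C/k$. By (5.6) and Markov's inequality, with probability at least $1/2$,

$$\frac\alpha2\ln T\le X_k\le C_2\,\alpha\ln T,\qquad D_k\le C_2,$$

where $C_2$ does not depend on $\alpha$.

Third, if these bounds hold, she follows $q^\infty$ at scale $\ell=X_k$, as if the league were $p^\infty$. This takes at most $\ell/K$ tournaments. With probability at least $p_*^{N^2\ell/K}\ge T^{-C_3\alpha}$, all their natural score matrices equal $p^\infty$. In that case Lemma 4.4 and uniqueness show that her rating reaches $(\kappa_N-o(1))\ell\ge\frac14\kappa_N\alpha\ln T$.

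Choose $\alpha$ with $C_3\alpha\le1/4$. Whatever the past, each cycle succeeds with probability at least $T^{-1/4}/4$. There are at least $T^{1/3}/4$ cycles, so one of them succeeds with probability tending to 1. Since $P_T\ge0$, the lower bound follows. $\square$

### 5.4 The average rating

In this subsection, all constants depend only on $N$ and $K$.

**Proof of Theorem 2.4:** *Part 1.* Order the strengths as $\rho_{(1)}\ge\dots\ge\rho_{(N)}$. For $|W|=k$, put $F(W)=\rho_{(1)}+\dots+\rho_{(k)}$. This is a barrier with gaps $g(W)=\rho_{(k)}-\rho_{(k+1)}$.

A proper set of size $k$ contains a player of strength at most $\rho_{(k)}$. Its complement contains a player of strength at least $\rho_{(k+1)}$. So it is leaking under honest play. Lemma 5.1, with $G=\Lambda$ and $h=C_0\sqrt\Lambda$, gives the result.

*Part 2.* Order the strengths of the honest players as $\theta_1\ge\dots\ge\theta_{N-1}$, and put $\theta_0=\rho_{\max}$. Let $g_s=\theta_s-\theta_{s+1}$ for $0\le s\le N-2$, and $g_{N-1}=G=\Lambda$. The barrier $F=\sum_sg_sF_s$ has gap $g_s$ on the proper sets with $s$ honest players.

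For $1\le s\le N-2$, these sets are leaking, by the argument of part 1 applied inside $H$. The set $\{1\}$ is leaking too, because the strongest honest player scores on average at least $b(-g_0)$ against player 1. So Lemma 5.1 applies under every strategy.

One has $\sum_{s\le N-2}g_s\le\Lambda$ and

$$\sum_{s\le N-2}(N-1-s)g_s=\sum_{k=1}^{N-1}(\rho_{\max}-\theta_k)\le N\rho_{\max}.$$

Lemma 5.2 therefore gives $F(\{1\})\le2\rho_{\max}+2\Lambda/N$.

Let $h\ge h_0=C_0\sqrt\Lambda$, and suppose that $R_1^n>F(\{1\})+2Nh$. Then $Y(R^n)>0$, so the maximum is attained at a proper set. This set is not $H$: otherwise (5.4) would make player 1 the lowest rated player, although $R_1^n>0$. Thus $A_n$ holds.

By (5.3) and Jensen's inequality,

$$\mathbb E\ln\Phi(R^{n+1})\le\mathbb E\ln\Phi(R^n)+e^{-\Lambda-h}-\nu e^{-\Lambda}\mathbb P(A_n).$$

Since $\ln\Phi\ge0$ and $\ln\Phi(0)\le N$, summation gives

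$$\frac1T\sum_{n<T}\mathbb P\big(R_1^n>F(\{1\})+2Nh\big)\le\frac1\nu\Big(e^{-h}+\frac{Ne^\Lambda}T\Big).$$

By (5.1), the left side vanishes for $h>C\sqrt T$. Integration in $h$ yields

$$\frac1T\sum_{n<T}\mathbb ER_1^n\le F(\{1\})+2Nh_0+C+\frac{Ce^\Lambda}{\sqrt T},$$

which proves part 2.

*Part 3.* For bounded $\Lambda$, honest play is enough after increasing $C$, by Proposition 4.3. So let $\Lambda$ be large. Put $U=\{1,\dots,m\}$. The strategy has period $T_2=\lceil e^\Lambda/\Lambda\rceil$. In the first $T_1=\lceil e^\Lambda/\Lambda^2\rceil$ tournaments of each period, player 1 loses to the other players of $U$. She plays all her other games honestly.

All proper sets are leaking for the barrier $\Lambda\pi$. This includes $H$, since she is always honest against the weak players. Lemma 5.1 gives

$$|R^n|\le C\Lambda+CY(R^n),\qquad\mathbb Ee^{Y(R^n)}\le C.\tag{5.7}$$

Call a period *good* if no weak player beats a player of $U$ during it, and if $Y\le\Lambda$ both at its start and after its first $T_1$ tournaments. A period fails to be good with probability at most $N^2T_2e^{-\Lambda}+Ce^{-\Lambda}\le C/\Lambda$.

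Consider the first $T_1$ tournaments of a good period. Each of the sets $W=U$ and $W=U\setminus\{1\}$ wins all its games against its complement. Its total rating has the positive increments $K\sum_{i\in W,j\notin W}b(r_j-r_i)$. By (5.7), these increments have sum at most $C\Lambda$. So, at some common time, both increments are at most $C\Lambda/T_1\le C\Lambda^3e^{-\Lambda}$.

At this time, with $\Gamma=\Lambda-C\ln\Lambda$,

$$r_i-r_1\ge\Gamma\quad(2\le i\le m),\qquad r_1-r_j\ge\Gamma\quad(j>m).$$

Player 1 thus acts as an intermediate step, and the other strong players are at least $2\Gamma$ above the weak ones. Hence

$$N\,r(U)=\sum_{i\in U,\,j\notin U}(r_i-r_j)\ge(N-m)(2m-1)\Gamma .$$

The total $R^n(U)$ does not decrease during a good period. By (5.7), the periods which are not good cost only $O(1)$ in expectation. Therefore, at every date after the first $T_1$ tournaments of a period,

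$$\frac1m\mathbb ER^n(U)\ge\Big(2-\frac1m\Big)\rho_{\max}-C\ln\Lambda .\tag{5.8}$$

It remains to see that player 1 recovers her share of this total. Apply (4.3) to $U$ during the honest part of the period. One has $q_{ji}=1/2$ inside $U$. For $j\notin U$, the mean $q_{ji}$ does not depend on $i\in U$, so the last sum in (4.3) vanishes. Thus $D_U$ satisfies (4.1), with constants independent of $\Lambda$.

For small $\lambda$, (5.7) gives $\mathbb Ee^{\lambda D_U}\le e^{C\Lambda}$ at the start of the honest part. So $\mathbb ED_U\le C$ from $C\Lambda$ tournaments later until the end of the period. Since $R_1^n\ge R^n(U)/m-D_U(R^n)$, the bound (5.8) then holds for $\mathbb ER_1^n$ as well.

The excluded dates form a proportion $(T_1+C\Lambda)/T_2\le C/\Lambda$ of the period, and $\mathbb E|R_1^n|\le C\Lambda$ at these dates. They change the average by $O(1)$ only. $\square$

### 5.5 On the size of the gain

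The gain at a given date is unbounded but very slow. Since $\kappa_N\le\kappa_5=11/80$, its asymptotic rate is at most 55 Elo points for each tenfold increase of $T$. The gain on the average is proved only for large differences of strength. Moreover, the deep fall is impossible when there is a rating floor. These theorems concern the update rule (1.1) itself, rather than the full regulations of a federation.

The ranking is more robust than the rating. Suppose that player $j$ has a larger expected total score than player 1. When $r_1>r_j$, one has $\sum_kb(r_1-r_k)\ge\sum_kb(r_j-r_k)$. So $R_1-R_j$ has a uniformly negative drift there, under every strategy. Lemma 4.1 then bounds an exponential moment of $(R_1^n-R_j^n)^+$. When player 1 reaches a very high rating, she lifts the stronger players with her, and the weaker ones pay for it.

The critical case $p_*=1/N$, a closed formula for $\kappa(p)$, and the update after each game are not treated here.

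## References

[1] Aldous, David: Elo ratings and the sports model: a neglected topic in applied probability? *Statist. Sci.* 32 (2017), no. 4, 616–629.

[2] Benaïm, Michel; Hofbauer, Josef; Sorin, Sylvain: Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44 (2005), no. 1, 328–348.

[3] Bodwin, Greg; Zhang, Forest: Opponent indifference in rating systems: a theoretical case for Sonas. arXiv:2209.03950.

[4] Brezis, Haïm: *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[5] Cortez, Roberto; Tossounian, Hagop: Convergence and stationary distribution of Elo rating systems. arXiv:2410.09180.

[6] Ebtekar, Aram; Liu, Paul: An Elo-like system for massive multiplayer competitions. arXiv:2101.00400.

[7] Elo, Arpad E.: *The Rating of Chessplayers, Past and Present*. Arco, New York, 1978.

[8] Hajek, Bruce: Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. in Appl. Probab.* 14 (1982), no. 3, 502–525.

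[9] Jourdain, Benjamin; Reygner, Julien: The small noise limit of order-based diffusion processes. *Electron. J. Probab.* 19 (2014), no. 29.

[10] Junca, Stéphane: Contractions to update Elo ratings for round-robin tournaments. Preprint, 2021, hal-03286591.

[11] Krifa, Adrien; Spinelli, Florian; Junca, Stéphane: On the convergence of the Elo rating system for a Bernoulli model and round-robin tournaments. 2021, hal-03286065.

[12] Olesker-Taylor, Sam; Zanetti, Luca: An analysis of Elo rating systems via Markov chains. arXiv:2406.05869.

[13] Shah, Rikhav: Achieving the highest possible Elo rating. *FUN 2024*, LIPIcs 291, 29:1–29:21.

[14] Vilkas, Timo: Water transport on finite graphs. arXiv:2501.16911.
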